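\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Poi}{Poi}

\title[Tight Bounds on M/G/k Scheduling]{Asymptotically Tight Bounds on M/G/k Scheduling with Multiscale Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Optimal preemptive scheduling in the M/G/k queue is largely understood in heavy traffic, but at a fixed load the known upper and lower bounds on mean response time do not meet. We close this gap, for every fixed $k$ and load $\rho<1$, in the \emph{multiscale limit}, where the job size $S$ has $\kappa=\sup_x x\PP(S>x)/\E[S]\to0$. Examples are Pareto sizes with tail index falling to $1$ and lognormal sizes with growing shape parameter.

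Our lower bound comes from a differential equation that does not involve the size distribution. It holds even for schedules that know all future arrivals and sizes. We match it to within $O(\sqrt\kappa\,\E[S])$ by an online policy that knows the arrival rate and the size distribution, but not the size of any job. We also find the multiscale limit of multiserver SRPT. For $k\ge2$ it is strictly above the optimum at every load, and the supremum of the limiting ratio over all $k$ and $\rho$ is exactly $e/(e-1)$.
\end{abstract}

\maketitle

\section{Introduction}

The order in which a queue serves its jobs has a large effect on the mean response time $\E[T]$. With one server, preemption and known sizes, the best order is Shortest Remaining Processing Time (SRPT) \cite{Schrage}. With $k$ servers, the analogous policy SRPT-$k$ is optimal in the heavy-traffic limit, under a tail condition on the sizes \cite{GSH}.

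At a fixed load the picture is incomplete. Grosof and Hurtado-Lange \cite{SEK} show that SRPT-$k$ can always be beaten when $k\ge2$, though the gains they obtain are small. Wang and Grosof \cite{WG} ask how large the gain can be, and prove lower bounds on $\E[T]$ that hold for all policies. Their bounds narrow the range in which the optimum lies without determining it. In their experiments, the benefit of their increasing speed queue (ISQ) bounds shrinks as job sizes become more variable. Yet highly variable sizes are typical of computing workloads. For instance, process lifetimes have been measured to have tails close to $1/x$ \cite{HD}, which spreads the load over many orders of magnitude. This leads to our question:

\begin{quote}
\textit{When the load is spread over many size scales, what is the optimal mean response time at a fixed load, and which policy attains it?}
\end{quote}

We measure the spread of a job size $S$ by
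\begin{equation}\label{eq:kappa}
\kappa=\sup_{x>0}\frac{x\,\PP(S>x)}{\E[S]}\in(0,1].
\end{equation}
Jobs with sizes in $(x,2x]$ carry at most a fraction $2\kappa$ of the load. We answer the question in the \emph{multiscale limit} $\kappa\to0$, with $k$ and the load held fixed.

\subsection{Challenges in proving tight bounds}

The bounds of \cite{WG} treat each size threshold separately. They bound the work below the threshold, then integrate over thresholds. Such an argument cannot see that a decision which helps at one threshold hurts at another. A tight bound must account for all scales at once, and in our limit the number of scales is unbounded.

The upper bound has a related difficulty. It sometimes pays to serve a large job while a smaller one waits, because the waiting job keeps a server busy later. Whether it pays depends on all the jobs present.

\subsection{Our contributions}

We introduce the \emph{bid equation}, a differential equation for a function of $k$ prices in which the load plays the role of time. Its solution gives a test function for the drift method, and from it a lower bound on $\E[T]$. The bound applies to every stationary schedule, including offline schedules.

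The same solution defines a policy, which we call \emph{Auction}. The jobs place bids one after another, starting from those with the most attained service, and the $k$ highest bidders are served. Auction uses the arrival rate and the size distribution, but never the size of an individual job. For small $\kappa$, its mean response time is within $O(\sqrt\kappa\,\E[S])$ of our lower bound. In the multiscale limit, the optimum is therefore the same whether sizes are unknown, estimated or known, and whether or not the future is known.

\subsection{Improvement upon prior results}

To our knowledge, these are the first asymptotically matching bounds on optimal M/G/k mean response time with $k\ge2$ and the load both fixed. They show that both ends of the previous range were loose. For every $k\ge2$ and every load, the three bounds of \cite{WG} converge in the multiscale limit to a value strictly below the optimum. SRPT-$k$ converges to a value strictly above it, so a size-blind policy beats SRPT-$k$ once $\kappa$ is small enough.

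The limiting ratio of SRPT-$k$ to the optimum is at most $e/(e-1)\approx1.58$. It approaches this constant along a sequence with $k\to\infty$ and load exponentially close to $1$.

\subsection{Outline of paper}

\begin{itemize}
\item Section~\ref{sec:prior} reviews earlier work.
\item Section~\ref{sec:model} defines the model, the bid equation and Auction.
\item Section~\ref{sec:main} states the results and outlines the proofs.
\item Sections~\ref{sec:derive} and~\ref{sec:price} solve the bid equation and study the resulting prices.
\item Section~\ref{sec:drift} proves the lower bound, and Section~\ref{sec:upper} the upper bound.
\item Section~\ref{sec:compare} compares the optimum with SRPT-$k$ and with earlier bounds.
\item Section~\ref{sec:discussion} discusses limitations and open questions.
\end{itemize}

\section{Prior Work}\label{sec:prior}

\subsection{Multiserver scheduling}

Heavy-traffic optimality has been proved for SRPT-$k$ \cite{GSH}, for multiserver Gittins \cite{SGH,HS}, and recently in the generalized switch \cite{XSRG}. These proofs compare the system with one fast server, and that comparison is not tight at a fixed load.

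The SEK policy of \cite{SEK} improves on SRPT-$k$ by sometimes serving the largest of $k+1$ jobs. The idea of trading priority for later utilization is theirs, and Auction determines how far to take it in our limit. Favoring large jobs also improves response time tails \cite{SPLIT}. With adversarial arrivals, every online policy loses a factor logarithmic in the range of sizes against the offline optimum \cite{LR}.

\subsection{Lower bounds}

The closest work is that of Wang and Grosof \cite{WG}. They combine the WINE identity of \cite{SGH} with lower bounds on relevant work to obtain their MixEx, ISQ and ISQ-Recycling bounds.

For one server, Wierman, Harchol-Balter and Osogami \cite{WHO} prove the tight distribution-free bound $\lambda\E[T]\ge\log\frac1{1-\rho}$. This is the value of our limit at $k=1$.

\subsection{Drift method and separation of time scales}

The drift method extracts steady-state information from a test function \cite{ES}. We borrow from the DiffeDrift method of \cite{WG} the idea of prescribing the drift and solving a differential equation for the test function. Their equations are linear, and their variable is the work. Ours is nonlinear, and its variable is the load.

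Averaging fast dynamics while slow dynamics stay frozen is classical in Markov control \cite{DQ}. Defining a priority as a break-even price is in the spirit of Whittle's index \cite{Whittle}. Both ideas guide our heuristic derivation.

\section{Model}\label{sec:model}

\subsection{Queueing model and notation}

There are $k$ servers of speed $1$. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d.\ copies of a positive random variable $S$ with finite mean. We assume no density and no higher moment. Write
\[
a=\lambda\E[S],\qquad \rho=a/k<1,\qquad \Delta=\frac1{1-\rho}.
\]
Let $r(x)=\lambda\PP(S>x)$ and $A(x)=\int_0^xr(y)\,dy$. Then $A(\infty)=a$, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:xr}
x\,r(x)\le k\kappa\qquad\text{for all }x.
\end{equation}
Direct calculation gives the following examples of the multiscale limit.
\begin{center}
\begin{tabular}{ll}
Pareto, $\PP(S>x)=x^{-\alpha}$ for $x\ge1$ & $\kappa=1-1/\alpha$\\
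Bounded Pareto, density $\propto x^{-2}$ on $[1,H]$ & $\kappa\le1/\log H$\\
Lognormal, $\operatorname{Var}(\log S)=\sigma^2$ & $\kappa\le1/(\sigma\sqrt{2\pi})$\\
Weibull, $\PP(S>x)=\exp(-x^\gamma)$ & $\kappa\le\sqrt{\gamma/(2\pi)}$
\end{tabular}
\end{center}

A \emph{schedule} gives each job present at time $t$ a measurable service rate $\sigma_j(t)\in[0,1]$, with $\sum_j\sigma_j(t)\le k$. It is \emph{stationary} if it is jointly stationary with the arrival process on the whole time line. A stationary schedule may be randomized, and may depend on all past and future arrivals and sizes. Any Markovian policy in steady state is an example. We write $N$ for the number of jobs present, so that $\E[N]=\lambda\E[T]$ by Little's law.

Throughout, $C$ denotes a constant bounded by a fixed polynomial in $k$ and $\Delta$. It does not depend on the size distribution, and may change from line to line. We write $x=y\pm z$ for $|x-y|\le z$.

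\subsection{The bid equation}

For $w\in\R^k$, let $\Sigma w$ be the sum of its coordinates and let $\osc w=\max w-\min w$. Let $w\oplus p$ be the sorted vector of the $k$ largest of $w_1,\dots,w_k,p$.

For $0\le b<k$, let $\cC_b$ be the set of functions $U:\R^k\to\R$ that are symmetric and convex, are nondecreasing and $1$-Lipschitz in each coordinate, and satisfy $U(w+t\one)=U(w)+(k-b)t$. The \emph{bid equation} is
\begin{equation}\label{eq:bid}
U_b(w)=\Sigma w-\int_0^bP_u(w)\,du,\qquad
U_b\bigl(w\oplus P_b(w)\bigr)=U_b(w)+1 .
\end{equation}

\begin{proposition}\label{prop:wellposed}
Equation \eqref{eq:bid} has exactly one solution on $0\le b<k$ with $U_b\in\cC_b$ and with $P_b(w)$ continuous in $(b,w)$.
\end{proposition}

We prove this in Section~\ref{sec:derive}. The quantity we need is
\[
G_k(a)=-U_a(0)=\int_0^aP_b(0)\,db .
\]
For $k=1$, the solution has $P_b(w)=w+1/(1-b)$, so $G_1(a)=\log\frac1{1-a}$.

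Given a list of \emph{levels} $a\ge b_1\ge\dots\ge b_n\ge0$, define its \emph{bids} $p_1,\dots,p_n$ by
\begin{equation}\label{eq:rec}
w^0=0,\qquad p_i=P_{b_i}(w^{i-1}),\qquad w^i=w^{i-1}\oplus p_i .
\end{equation}

\subsection{The Auction policy}

The \emph{age} of a job is the service it has received.

\begin{definition}\label{def:auction}
Let $J=\lceil\kappa^{-1/2}\rceil$. Define $z_m$ by $A(z_m)=ma/J$ for $0\le m<J$, and let $z_J=\infty$. A job with age in $[z_m,z_{m+1})$ is in \emph{band} $m$ and has level $ma/J$. Auction lists the jobs by decreasing band, and within a band in order of arrival. It computes their bids by \eqref{eq:rec} and serves the $\min(N,k)$ highest bidders, breaking ties by list order.
\end{definition}

Auction changes its decision only at arrivals, completions and band changes. Appendix~\ref{app:stable} shows that Auction and SRPT-$k$ have steady states.

\section{Main Results}\label{sec:main}

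Our first theorem determines the optimal mean response time in the multiscale limit.

\begin{theorem}\label{thm:main}
For every $k\ge1$ and $\rho\in(0,1)$ there is a constant $C$, polynomially bounded in $k$ and $1/(1-\rho)$, such that the following hold for every job size distribution with finite mean.
\begin{enumerate}
\item[(a)] Every stationary schedule, even one that knows the future, has
\[
\lambda\E[T]\ge G_k(a)-C\sqrt\kappa .
\]
\item[(b)] If $C\sqrt\kappa\le1$, then
\[
\lambda\E[T^{\mathrm{Auction}}]\le G_k(a)+C\sqrt\kappa .
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof deferred to Sections~\ref{sec:lowerproof} and~\ref{sec:upper}]
\end{proof}

Next we compare the optimum with SRPT-$k$. Let $\Poi(\Lambda)$ be a Poisson variable with mean $\Lambda$, and define $\Lambda_k(a)$ by
\[
\E\bigl[\min(\Poi(\Lambda_k(a)),k)\bigr]=a .
\]

\begin{theorem}\label{thm:srpt}
In the setting of Theorem~\ref{thm:main}:
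\begin{enumerate}
\item[(a)] $\lambda\E[T^{\mathrm{SRPT}\text{-}k}]=\Lambda_k(a)\pm C\sqrt\kappa$.
\item[(b)] For all $k\ge2$ and $0<a<k$, we have $G_k(a)<\Lambda_k(a)\le\frac e{e-1}G_k(a)$.
\item[(c)] If $a_k$ is defined by $\Lambda_k(a_k)=ek$, then $\Lambda_k(a_k)/G_k(a_k)\to\frac e{e-1}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof deferred to Sections~\ref{sec:lowerproof}, \ref{sec:strict} and~\ref{sec:sharp}]
\end{proof}

The two theorems have the following immediate consequence.

\begin{corollary}
For every $k\ge2$ and $\rho\in(0,1)$, Auction has strictly smaller mean response time than SRPT-$k$ whenever $\kappa$ is small enough. For every $\varepsilon>0$, there is an M/G/k queue with Pareto sizes in which
$\E[T^{\mathrm{SRPT}\text{-}k}]\ge\bigl(\frac e{e-1}-\varepsilon\bigr)\E[T^{\mathrm{Auction}}]$.
\end{corollary}

Finally we compare the optimum with the earlier lower bounds. Let
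\[
M_k(a)=\int_0^a\max\Bigl(1,\frac1{k-b}\Bigr)\,db .
\]

\begin{theorem}\label{thm:prior}
Fix $k\ge2$ and $0<a<k$. As $\kappa\to0$, the MixEx, ISQ and ISQ-Recycling bounds of \cite{WG}, written as bounds on $\lambda\E[T]$, all converge to $M_k(a)$. Moreover $M_k(a)<G_k(a)$.
\end{theorem}
\begin{proof}[Proof deferred to Section~\ref{sec:priorproof}]
\end{proof}

\subsection{Proof outline}

\subsubsection*{Test function}
Give a job of remaining size $R$ a level close to $A(R)$, and let $V=\sum_iR_ip_i$. The bid equation makes the effect of arrivals telescope (Lemma~\ref{lem:balance}). Up to small errors, the drift of $V$ is
\[
G_k(a)-N+(\text{sum of the $k$ highest bids})-(\text{sum of the bids served}).
\]
The mean drift is zero, so $\E[N]\ge G_k(a)$ up to these errors.

\subsubsection*{Controlling the errors}
Changing one level could in principle have a growing effect on all later bids. Lemma~\ref{lem:additive} shows that the effect is bounded, however long the list. As a result, every error is $O(\sqrt\kappa)$ times $1+\E[N]$, and we need no higher moment of $N$.

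\subsubsection*{Removing information}
A schedule that knows the future can correlate its state with the arrivals. Lemmas~\ref{lem:perjob} and~\ref{lem:slow} bound what it gains. For Auction, we repeat the drift calculation with ages in place of remaining sizes.

\section{Deriving the Test Function}\label{sec:derive}

\subsection{Intuition}

This subsection is heuristic, and the proofs do not use it.

Consider the smallest jobs, up to a total offered load of $b$. On their time scale, all larger jobs are frozen. Suppose the frozen jobs offer prices $w$ per unit of service. The small jobs form a system that pays $1$ per job per unit time and rents out the servers it does not use. Let $U_b(w)$ be its best profit rate. With no small jobs, every server is rented, so $U_0(w)=\Sigma w$.

Now add one job at the next scale, and let it offer a price $p$. It pays for its own holding cost exactly when $U_b(w\oplus p)=U_b(w)+1$. This break-even price $P_b(w)$ is the cost of one unit of work at level $b$. Adding load $db$ therefore lowers the profit by $P_b(w)\,db$, which is \eqref{eq:bid}.

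\subsection{Solving the bid equation}

Fix $a<k$.

\begin{lemma}\label{lem:root}
Let $U\in\cC_b$ with $b\le a$, and let $\varphi(p)=U(w\oplus p)-U(w)$. The map $(w,p)\mapsto U(w\oplus p)$ is convex. The equation $\varphi(p)=1$ has a unique root $P=P[U](w)$, and
\begin{gather}
\min w+1\le P\le\max w+\Delta,\label{eq:range}\\
\varphi(p)\ge1+\frac{p-P}{\osc w+\Delta}\qquad\text{for }p\ge P.\label{eq:slope}
\end{gather}
If $\tilde\varphi$ is defined in the same way from $\tilde U\in\cC_{b'}$ with $b'\le a$, then
\begin{equation}\label{eq:stab}
\bigl|P[U](w)-P[\tilde U](w)\bigr|\le(\osc w+\Delta)\sup_{p\le\max w+\Delta}|\varphi(p)-\tilde\varphi(p)| .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry and monotonicity, $U(w\oplus p)$ is the maximum of $U$ over all choices of $k$ of the $k+1$ numbers. It is therefore convex. Also $0\le\varphi(p)\le(p-\min w)^+$.

Let $v=w\oplus\max w$, with $v_k$ its largest coordinate, and let $t\ge0$. Each vector $v+te_j$ is a convex combination of $v+te_k$ and a permutation of $v+te_k$. Hence
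\[
U(v)+\frac{k-b}k\,t=U\Bigl(v+\frac tk\one\Bigr)\le\frac1k\sum_jU(v+te_j)\le U(v+te_k).
\]
Since $U(v)\ge U(w)$, this gives $\varphi(\max w+t)\ge t/\Delta$. So a root exists and satisfies \eqref{eq:range}. Convexity and $\varphi(\min w)=0$ give uniqueness and \eqref{eq:slope}. For \eqref{eq:stab}, apply \eqref{eq:slope} to the function with the smaller root, at the larger root.
\end{proof}

For $d\ge\Delta$, let $\Omega_d$ be the set of vectors whose sorted coordinates have consecutive gaps at most $d$. Then
\begin{equation}\label{eq:omega}
w\in\Omega_d\text{ and }p\le\max w+\Delta\quad\Longrightarrow\quad w\oplus p\in\Omega_d ,
\end{equation}
and $\osc w+\Delta\le kd$ on $\Omega_d$.

\begin{proof}[Proof of Proposition~\ref{prop:wellposed}]
It suffices to work on $[0,a]$. For $0<h\le1/\Delta$, define
\[
(\mathcal E_hU)(w)=\inf_p\bigl\{\max\bigl(U(w),\,U(w\oplus p)-1\bigr)-hp\bigr\}.
\]
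This is finite because $\varphi(\max w+t)\ge t/\Delta$. The operator $\mathcal E_h$ maps $\cC_b$ into $\cC_{b+h}$. Indeed, partial minimization preserves convexity, symmetry, monotonicity and the Lipschitz bound, and the translation rule follows by shifting $p$. By \eqref{eq:slope}, if $h(\osc w+\Delta)\le1$ then the infimum is attained at the root:
\[
(\mathcal E_hU)(w)=U(w)-hP[U](w).
\]

Let $U_0(w)=\Sigma w$ and $U^h_b=\mathcal E_h^{\lfloor b/h\rfloor}U_0$. These functions are uniformly Lipschitz in $w$. On any bounded set of $w$, and for small $h$, \eqref{eq:range} gives $|U_b^h-U_{b'}^h|=O(|b-b'|+h)$. By the Arzel\`a--Ascoli theorem, they converge locally uniformly along some sequence $h\to0$ to a continuous family $U_b\in\cC_b$. By \eqref{eq:stab} the roots converge too, so \eqref{eq:bid} holds with $P_b=P[U_b]$. This is the unique root of a jointly continuous function that is nondecreasing in $p$, so it is continuous in $(b,w)$.

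For two solutions, let $\epsilon(b)=\sup_{\Omega_d}|U_b-\tilde U_b|$, which is bounded by \eqref{eq:range}. By \eqref{eq:stab} and \eqref{eq:omega}, $\epsilon(b)\le2kd\int_0^b\epsilon(u)\,du$. Gr\"onwall's inequality gives $\epsilon=0$, and $d\ge\Delta$ was arbitrary.
\end{proof}

\section{Price Systems}\label{sec:price}

We isolate the properties of the bids that the drift calculation uses, so that one calculation also covers SRPT-$k$.

\begin{definition}
A \emph{price system} consists of continuous maps $U_b,P_b:\R^k\to\R$ and $\Phi_b:\R^k\to\R^k$, for $0\le b\le a$. A nonincreasing list of levels $b_1,\dots,b_n$ in $[0,a]$ has prices $p_i=P_{b_i}(w^{i-1})$, where $w^0=0$ and $w^i=\Phi_{b_i}(w^{i-1})$. Vectors $w^i$ that arise in this way are \emph{reachable}. For all reachable $w$ and all $b,b'\in[0,a]$, we require:
\begin{enumerate}
\item[(P1)] $U_b(w)=\Sigma w-\int_0^bP_u(w)\,du$;
\item[(P2)] $U_b(\Phi_b(w))=U_b(w)+1$;
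\item[(P3)] $|P_b(w)-w_j|\le C$ for all $j$, and $|P_b(w)-P_{b'}(w)|\le C|b-b'|$.
\end{enumerate}
The \emph{value} of the system is $\cG=-U_a(0)$. Note that $|\cG|\le C$.
\end{definition}

\subsection{The auction prices}

Take the solution of \eqref{eq:bid} and $\Phi_b(w)=w\oplus P_b(w)$. Then (P1) and (P2) hold, and the value is $G_k(a)$. Reachable vectors lie in $\Omega_\Delta$ by \eqref{eq:omega}, so \eqref{eq:range} gives the first part of (P3).

For $p\le\max w+\Delta$, the derivative in $b$ of $U_b(w\oplus p)-U_b(w)$ is $P_b(w)-P_b(w\oplus p)$. Both terms lie in $[\min w,\max w+2\Delta]$. So \eqref{eq:stab} gives the second part of (P3).

All bids are at least $1$, and $\Sigma w^n$ is the sum of the $\min(n,k)$ highest bids. Hence
\begin{equation}\label{eq:top}
\sum_i\sigma_ip_i\le\Sigma w^n\qquad\text{whenever }\sigma_i\in[0,1]\text{ and }\sum_i\sigma_i\le k .
\end{equation}

\subsection{The SRPT prices}

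Let $\Lambda=\Lambda_k(b)$, $f_j=\PP(\Poi(\Lambda)=j)$ and $F_j=f_0+\dots+f_j$. Define
\[
U_b(w)=\sum_{j=1}^kF_{j-1}w_j-\Lambda,\qquad
P_b(w)=\frac{1+\sum_{j=1}^kf_{j-1}w_j}{F_{k-1}},
\]
and $\Phi_b(w)=(w_2,\dots,w_k,P_b(w))$. Here $w^n$ holds the \emph{last} $k$ prices, padded with zeros. The value is $\Lambda_k(a)$. Property (P1) follows from $dF_j/d\Lambda=-f_j$ and $\Lambda_k'(b)=1/F_{k-1}$. Property (P2) follows by substitution.

For (P3), note that $\sum_{j=1}^k(k+1-j)f_{j-1}=k-b$. In particular $F_{k-1}\ge1/\Delta$. With $s=1/(k-b)$, the same identity gives
\[
P_b(w)-(k+1)s=\sum_{j=1}^k\frac{f_{j-1}}{F_{k-1}}\,(w_j-js).
\]
So $\Phi_b$ does not increase the oscillation of the vector $(w_j-js)_{j\le k}$. Replacing $s$ by $s'$ changes this oscillation by at most $k|s-s'|$. Along a list, put $s_i=1/(k-b_i)$. The sequence $0,s_1,\dots,s_n,0$ has total variation $2s_1\le2\Delta/k$, so $\osc w^n\le2\Delta$. Both parts of (P3) now follow from the formula for $P_b$.

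\subsection{Two properties of price systems}

For a list of levels, write $w(b)=w^{\#\{i\,:\,b_i>b\}}$.

\begin{lemma}\label{lem:balance}
In any price system, every list of $n$ levels satisfies
\[
\int_0^aP_b(w(b))\,db=\cG-n+\Sigma w^n .
\]
\end{lemma}

\begin{proof}
Put $b_0=a$ and $b_{n+1}=0$. By (P1), the integral equals
\[
\sum_{i=0}^n\bigl(U_{b_{i+1}}(w^i)-U_{b_i}(w^i)\bigr)
=U_0(w^n)-U_a(0)-\sum_{i=1}^n\bigl(U_{b_i}(w^i)-U_{b_i}(w^{i-1})\bigr).
\]
By (P2), each term of the last sum is $1$.
\end{proof}

\begin{lemma}\label{lem:additive}
In any price system, for every list, every $l\le n$ and every $b\in[0,a]$,
\begin{equation}\label{eq:additive}
P_b(w^l)=\sum_{i=1}^l\frac1{k-b_i}\pm C .
\end{equation}
Consequently $|P_b(w^l)-P_b(w^{l'})|\le C|l-l'|$. Moreover, suppose one level is inserted, deleted or altered, leaving the list nonincreasing. Then $P_b$ of the final vector changes by at most $C$, and so does the price of each entry that appears in both lists, including an altered entry.
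\end{lemma}

\begin{proof}
Let $\bar w=\Sigma w/k$ and
\[
\Psi(b,w)=\frac{U_b(w)}{k-b}-\bar w=-\frac1{k-b}\int_0^b\bigl(P_u(w)-\bar w\bigr)\,du .
\]
For reachable $w$, (P3) shows that $\Psi$ is bounded by $C$ and is $C$-Lipschitz in $b$. Dividing (P2) by $k-b_i$ gives
\[
\frac1{k-b_i}=\bar w^i-\bar w^{i-1}+\Psi(b_i,w^i)-\Psi(b_i,w^{i-1}).
\]
Summing over $i\le l$, for $l\ge1$,
\[
\sum_{i=1}^l\frac1{k-b_i}=\bar w^l+\Psi(b_l,w^l)-\Psi(b_1,0)+\sum_{i=1}^{l-1}\bigl(\Psi(b_i,w^i)-\Psi(b_{i+1},w^i)\bigr).
\]
The levels are monotone, so the last sum is at most $C\sum_i(b_i-b_{i+1})\le Ca$ in absolute value. Since $P_b(w^l)=\bar w^l\pm C$, we obtain \eqref{eq:additive}. The other claims follow because each term of the sum in \eqref{eq:additive} is at most $\Delta$.
\end{proof}

\section{Drift Method for Arbitrary Schedules}\label{sec:drift}

Fix a price system, and a stationary schedule with $\E[N]<\infty$. List the jobs present by remaining size, $R_1\ge\dots\ge R_N$. Let $\sigma_i$ be their service rates, and let $N_y=\#\{i:R_i>y\}$.

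We round levels to a randomly shifted grid. Let $h=\sqrt\kappa$. For $\theta\in[0,h)$, let $\beta(x)$ be the largest element of $\{0,\theta,\theta+h,\theta+2h,\dots\}$ that is at most $A(x)$. Job $i$ has level $b_i=\beta(R_i)$, and these levels determine $p_i$ and $w^i$. Writing $\E_\theta$ for the average over uniform $\theta$, define
\[
V=\E_\theta\Bigl[\sum_iR_ip_i\Bigr],\qquad
\zeta=\E_\theta\Bigl[\Sigma w^N-\sum_i\sigma_ip_i\Bigr].
\]

\begin{proposition}\label{prop:drift}
$\E[N]=\cG+\E[\zeta]\pm C\sqrt\kappa\,(1+\E[N])$.
\end{proposition}

\subsection{Bounding the effect of anticipation}

Let $\Pi_y$ be the point process of arrivals of size greater than $y$. It is Poisson with rate $r(y)$. Given functions $H_y$ of the state, one for each $y>0$, define
\[
\|H\|=\int_0^\infty\Bigl|\,\E\int_0^1H_y(t)\,\bigl(\Pi_y(dt)-r(y)\,dt\bigr)\Bigr|\,dy .
\]
At an arrival time, $H_y(t)$ is evaluated without the arriving job. For an online policy $\|H\|=0$. The next two lemmas bound $\|H\|$ for any stationary schedule. We use Campbell's formula and Slivnyak's theorem from Palm calculus \cite{BB}.

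\begin{lemma}\label{lem:perjob}
Let $H_y=\sum_if(y,R_i)$, where $f(y,\cdot)$ is nonnegative, vanishes on $[0,y]$ and has total variation at most $C$. Then $\|H\|\le C\sqrt\kappa\,(1+\E[N])$.
\end{lemma}

\begin{proof}
Tag a job arriving at time $0$, with size $S$, remaining size $R(t)$ and response time $T$. Let $X(t)=\Pi_y(0,t]-r(y)t$. By Campbell's formula we may sum over jobs instead of over time, so the expectation in $\|H\|$ equals
\[
\lambda\,\E\int_{(0,T]}f(y,R(t))\,dX(t).
\]
This integral is $0$ unless $S>y$. Since $R$ is monotone and $f(y,R(T))=0$, integration by parts bounds it by $C\sup_{t\le T}|X(t)|$. For any $\eta>0$,
\[
\sup_{t\le T}|X(t)|\le\eta\,r(y)T+\xi,\qquad \xi=\sup_{t\ge0}\bigl(|X(t)|-\eta\,r(y)t\bigr).
\]
The variable $\xi$ does not involve the schedule. By Slivnyak's theorem, given $S$, the later arrivals are Poisson.

Kingman's bound \cite{Kingman} says that a random walk whose steps have mean $-\mu<0$ and variance $v$ has expected maximum at most $v/(2\mu)$. Apply it to $X(t)-\eta r(y)t$ and $-X(t)-\eta r(y)t$ on finer and finer time grids. This gives $\E[\xi\mid S]\le1/\eta$, also when $\eta$ depends on $S$.

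Choose $\eta=\sqrt{y/(\kappa S)}$. By \eqref{eq:xr},
\[
\int_0^S\eta\,r(y)\,dy\le2k\sqrt\kappa,\qquad\int_0^S\frac{dy}\eta=2\sqrt\kappa\,S .
\]
Hence $\|H\|\le C\sqrt\kappa\,\lambda\E[T+S]=C\sqrt\kappa\,(\E[N]+a)$.
\end{proof}

\begin{lemma}\label{lem:slow}
Suppose $|H_y|\le1$, and $H_y$ changes only at the points of a stationary point process of rate at most $v(y)$. Then for every $m>0$,
\[
\|H\|\le\frac a{\sqrt m}+2m\int_0^\infty v(y)\,dy .
\]
\end{lemma}

\begin{proof}
Let $r(y)>0$ and $\tau=m/r(y)$, and let $X=\Pi_y(0,\tau]-m$, so that $\E|X|\le\sqrt m$. If $H_y$ does not change on $[0,\tau]$, then $|\int_0^\tau H_y\,(d\Pi_y-r(y)\,dt)|\le|X|$. Otherwise, which has probability at most $v(y)\tau$, this integral is at most $|X|+2m$ in absolute value. Take expectations and divide by $\tau$. By stationarity, the integrand of $\|H\|$ is at most $r(y)/\sqrt m+2m\,v(y)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:drift}}

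\begin{proof}
By Lemma~\ref{lem:additive}, $|\zeta|\le C(1+N)$. So we may assume $\kappa\le1/2$. Put
\[
K=\kappa^{-2},\qquad D_y=N_y-N_{Ky},\qquad g_y=P_{A(y)}(w^{N_y}).
\]

\emph{Step 1: service.}
Lower one coordinate $R_j$ from $x$ to $x'\ge R_{j+1}$, and mark the new quantities with primes. For fixed $\theta$, the sum $\sum_iR_ip_i$ decreases by
\[
(x-x')p_j+\sum_{l\ge j}R'_l\,(p_l-p'_l).
\]
The second term is at most $CNx'$ in absolute value, by Lemma~\ref{lem:additive}. It vanishes unless $\beta(x)\ne\beta(x')$, which holds for a fraction at most $r(x')(x-x')/h$ of the values of $\theta$. By \eqref{eq:xr}, its average is at most $C\sqrt\kappa\,N(x-x')$. Since $A$ is continuous, $\E_\theta[p_j]$ is also continuous in the remaining sizes.

If several coordinates decrease, lower them one at a time from last to first, which keeps the list sorted. A job that completes is last in the list, and does not affect the other prices. Jobs with equal remaining sizes have equal service rates at almost every time. Thus $V$ is absolutely continuous between arrivals, and almost everywhere
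\begin{equation}\label{eq:service}
\frac{dV}{dt}=-\E_\theta\Bigl[\sum_i\sigma_ip_i\Bigr]\pm C\sqrt\kappa\,N .
\end{equation}

\emph{Step 2: one arrival.}
Fix $\theta$. A new job of size $s$ has price $P_{\beta(s)}(w^{N_s})=g_s\pm Ch$. It changes only the prices of the jobs with $R_l\le s$, each by at most $C$. For $y<s$,
\[
|g_s-g_y|\le C\bigl(A(s)-A(y)\bigr)+C(N_y-N_s).
\]
By \eqref{eq:xr}, $\int_0^s(A(s)-A(y))\,dy=\int_0^sy\,r(y)\,dy\le k\kappa s$. Since $K\ge2$,
\[
\int_0^s(N_y-N_s)\,dy=\sum_{R_l\le s}R_l\le2\int_0^sD_y\,dy .
\]
So the arrival changes $\sum_iR_ip_i$ by
\begin{equation}\label{eq:jump}
\int_0^sg_y\,dy\pm C\Bigl(\sqrt\kappa\,s+\int_0^sD_y\,dy\Bigr).
\end{equation}

\emph{Step 3: arrivals at their mean rate.}
Substitute $b=A(y)$ in $\int g_y\,r(y)\,dy$. Where $r(y)>0$, we have $N_y=\#\{i:A(R_i)>b\}$. This exceeds $\#\{i:b_i>b\}$ by a nonnegative function of $b$ whose integral is at most $hN$. Lemmas~\ref{lem:balance} and~\ref{lem:additive} now give
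\begin{equation}\label{eq:mean}
\int_0^\infty g_y\,r(y)\,dy=\cG-N+\Sigma w^N\pm C\sqrt\kappa\,N .
\end{equation}
Also, by \eqref{eq:xr},
\begin{equation}\label{eq:near}
\int_0^\infty D_y\,r(y)\,dy=\sum_i\int_{R_i/K}^{R_i}r(y)\,dy\le Nk\kappa\log K\le C\sqrt\kappa\,N .
\end{equation}

\emph{Step 4: anticipation.}
We claim that for each $\theta$,
\begin{equation}\label{eq:antic}
\|D\|+\|g\|\le C\sqrt\kappa\,(1+\E[N]).
\end{equation}
Lemma~\ref{lem:perjob} covers $D$. Write $g=g^{(1)}+g^{(2)}+g^{(3)}$, where
\[
g^{(1)}_y=\sum_{R_i>Ky}\frac1{k-\beta(R_i)},\qquad
g^{(2)}_y=P_{A(y)}(w^{N_{Ky}})-g^{(1)}_y .
\]
Lemma~\ref{lem:perjob} also covers $g^{(1)}$. Lemma~\ref{lem:additive} gives $|g^{(3)}_y|\le CD_y$. Hence $\|g^{(3)}\|\le C\|D\|+C\,\E\int D_y\,r(y)\,dy$, which is small enough by \eqref{eq:near}.

Lemma~\ref{lem:additive} also gives $|g^{(2)}_y|\le C$. This term changes only when a job of size greater than $Ky$ arrives, when a remaining size falls to $Ky$, or when a remaining size passes a discontinuity $z>Ky$ of $\beta$. These events have total rate at most
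\[
v(y)=2r(Ky)+\sum_{z>Ky}\lambda\PP(S\ge z).
\]
There are at most $a/h+1$ discontinuities, and each has $z\lambda\PP(S\ge z)\le k\kappa$. So $\int v\le C/K=C\kappa^2$. Lemma~\ref{lem:slow} with $m=1/\kappa$ gives $\|g^{(2)}\|\le C\sqrt\kappa$, and \eqref{eq:antic} follows.

\emph{Step 5: zero mean drift.}
Summing $\int_0^sH_y\,dy$ over the arrivals in $(0,1]$ gives $\int_0^\infty\!\int_0^1H_y(t)\,\Pi_y(dt)\,dy$. The jump \eqref{eq:jump} is at most $C\int_0^s(1+N_y)\,dy$ in absolute value. So Lemma~\ref{lem:perjob} with $H_y=N_y$, together with \eqref{eq:service}, shows that $V(1)-V(0)$ is integrable.

The variables $V(0)$ and $V(1)$ are finite and have the same law. Truncating both at $\pm L$ and letting $L\to\infty$ gives $\E[V(1)-V(0)]=0$ by dominated convergence. Combining \eqref{eq:service}--\eqref{eq:antic},
\[
0=\cG-\E[N]+\E[\zeta]\pm C\sqrt\kappa\,(1+\E[N]).\qedhere
\]
\end{proof}

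\subsection{Proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:srpt}(a)}\label{sec:lowerproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $\E[N]\le G_k(a)$, and then $\E[N]\le C$. For the auction prices, $\zeta\ge0$ by \eqref{eq:top}. Apply Proposition~\ref{prop:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srpt}(a)]
Start SRPT-$k$ empty, and let $Y=\sum_ii\,R_i$. An arrival of size $s$ raises $Y$ by $\int_0^s(N_y+1)\,dy\le(N+1)s$. Service lowers $Y$ at rate at least $k(N-k)$. Since $\E[Y(t)]\ge0$, the time average of $\E[N(t)]$ is at most $(a+k^2)/(k-a)$. By Lemma~\ref{lem:stable}, $\E[N]\le C$ in steady state.

SRPT-$k$ serves the last $\min(N,k)$ jobs in the list, so $\zeta=0$ for the SRPT prices. Apply Proposition~\ref{prop:drift}.
\end{proof}

\section{Bounding Mean Response Time under Auction}\label{sec:upper}

In this section, the list, levels and bids are those of Definition~\ref{def:auction}, and $h=a/J\le k\sqrt\kappa$. We first show that Auction serves only jobs near the end of its list.

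\begin{lemma}\label{lem:window}
A job in service has fewer than $k(k\Delta+1)$ jobs behind it in the list.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, each of $p_{l+1},\dots,p_{l+k}$ is at least $\min w^l+1$. Hence $\min w^{l+k}\ge\min w^l+1$. On the other hand, $p_i\le\min w^{i-1}+k\Delta$, because $w^{i-1}\in\Omega_\Delta$. If $N-i\ge k(k\Delta+1)$, it follows that $\min w^N>p_i$, so $k$ jobs outbid job $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Start the system empty. Let job $j$ have age $x_j$ and size $S_j$. Let $Z_m$ be the total length of $[x_j,S_j)\cap[z_m,z_{m+1})$ over the jobs present. This is the work they have yet to receive in band $m$. Let $n_m$ be the number of jobs in bands above $m$, and define
\[
H_m=P_{mh}(w^{n_m}),\qquad V=\sum_{m=0}^{J-1}Z_mH_m\ge0 .
\]
The test function uses the sizes, although the policy does not. We bound its expected change over $[0,t]$. Write $I(t)=\E\int_0^t(1+N)\,ds$, which is finite.

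\emph{Arrivals.}
A new job enters band $0$ and changes no $H_m$. Work for each band arrives at mean rate $A(z_{m+1})-A(z_m)=h$. For $b\in[mh,(m+1)h)$, we have $w(b)=w^{n_m}$. So, by (P3) and Lemma~\ref{lem:balance}, arrivals raise $V$ at mean rate
\begin{equation}\label{eq:uparr}
\sum_mhH_m=G_k(a)-N+\Sigma w^N\pm Ch .
\end{equation}

\emph{Service.}
Serving a job $j$ in band $m$ lowers $V$ at rate $H_m$. If $e_j$ jobs of the same band are ahead of $j$, then $H_m=p_j\pm Ce_j$ by Lemma~\ref{lem:additive}. The bids of the jobs in service add up to $\Sigma w^N$. So service lowers $V$ at rate at least
\begin{equation}\label{eq:upserv}
\Sigma w^N-C\sum_{j\text{ in service}}e_j .
\end{equation}

Every job $l$ counted by $e_j$ was present when $j$ arrived. Let $B_l$ be the set of bands that meet $[x_l,S_l)$ at that moment. The time for which $j$ is served while $l$ is ahead of it in the same band is at most the work of $j$ in the bands $B_l$. The size of $j$ is independent of the past and of all earlier sizes. Therefore
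\[
\E\int_0^t\sum_{j\text{ in service}}e_j\,ds\le\E\int_0^t\sum_lh|B_l|\,ds,
\qquad h|B_l|\le2h+A(S_l)-A(x_l).
\]
Auction does not observe sizes. So, given what it has observed, a job of age $x$ has the law of $S$ conditioned on $S>x$. By \eqref{eq:xr},
\[
\E[A(S)-A(x)\mid S>x]=\int_x^\infty\frac{r(y)^2}{r(x)}\,dy
\le\int_0^\infty\frac{\min(r(x),k\kappa/y)^2}{r(x)}\,dy=2k\kappa .
\]
Hence the error term in \eqref{eq:upserv} has expected integral at most $C\sqrt\kappa\,I(t)$.

\emph{Band changes and completions.}
Suppose job $j$ enters a band $m\ge1$, or completes while in band $m$. In both cases $S_j>z_m$, and $j$ was in service just before. No $Z_{m'}$ jumps. The price $H_{m'}$ changes only if $m'<m$, and then by at most $C$, by Lemma~\ref{lem:additive}. So $V$ jumps by at most $C\sum_{m'<m}Z_{m'}$. Simultaneous events can be treated one at a time.

Each job contributes at most $z_m$ to this sum. Just before the event, every contributing job was either behind $j$ in the list, or ahead of $j$ in the same band. Let $N^{(j)}$ be the number of jobs that $j$ found on arrival. By Lemma~\ref{lem:window}, the jump is at most $Cz_m(1+N^{(j)})$.

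Each job causes at most two such events for each $m$, and $S_j$ is independent of $N^{(j)}$. So the expected total of these jumps over $[0,t]$ is at most
\[
C\sum_mz_m\,r(z_m)\,I(t)\le CJ\kappa\,I(t)\le C\sqrt\kappa\,I(t).
\]

\emph{Conclusion.}
The terms $\Sigma w^N$ in \eqref{eq:uparr} and \eqref{eq:upserv} cancel. For some $\varepsilon\le C\sqrt\kappa$, we obtain
\[
0\le\E[V(t)]\le\E\int_0^t\bigl(G_k(a)-N\bigr)\,ds+\varepsilon I(t).
\]
If the constant in the theorem is large enough, its hypothesis gives $\varepsilon\le1/2$. Divide by $t$ and apply Lemma~\ref{lem:stable}. Then
\[
\E[N]\le\frac{G_k(a)+\varepsilon}{1-\varepsilon}\le G_k(a)+C\sqrt\kappa .\qedhere
\]
\end{proof}

\section{Comparison with SRPT-$k$ and Existing Lower Bounds}\label{sec:compare}

In this section, $p_i$ and $w^i$ always refer to the auction prices. To estimate $G_k(a)$, we apply Lemma~\ref{lem:balance} to a random list.

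Generate levels $b_1>\dots>b_n$ by a point process that runs from $b=a$ down to $b=0$. Suppose its predictable intensity $\nu(b)$ is bounded above and below by positive constants. The process $P_b(w(b))$ is predictable, and is at most $(n+1)\Delta$ by \eqref{eq:range}. So $\int_0^aP_b(w(b))\,db$ has the same mean as $\sum_ip_i/\nu(b_i)$, and
\begin{equation}\label{eq:pp}
G_k(a)=\E[n]+\E\Bigl[\sum_i\frac{p_i}{\nu(b_i)}\Bigr]-\E[\Sigma w^n].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:srpt}(b)}\label{sec:strict}

\begin{proof}
Take a Poisson process of intensity $\nu(b)=\Lambda_k'(b)$, so that $\E[n]=\Lambda_k(a)$. Given a point at $b$ and the points above it, that point is among the last $k$ with probability $\PP(\Poi(\Lambda_k(b))\le k-1)=1/\nu(b)$. So \eqref{eq:pp} becomes
\[
\Lambda_k(a)-G_k(a)=\E\Bigl[\Sigma w^n-\sum_{i>n-k}p_i\Bigr].
\]
The bracket is nonnegative by \eqref{eq:top}.

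If $P_b(0)=1$ for all $b<a$, then $G_k(a)=a<\Lambda_k(a)$. Otherwise $P_b(0)>1+\eta$ on some interval, for some $\eta>0$. With positive probability, $n=k+1$, the level $b_1$ lies in this interval, and $b_2$ is as small as we like. Since $k\ge2$, we have $\min w^1=0$, so $P_0(w^1)=1$. Then (P3) gives $p_2\le1+Cb_2<p_1$, and the bracket is at least $p_1-p_2>0$. In both cases $G_k(a)<\Lambda_k(a)$.

For the upper bound, let $p=P_b(0)$. Then $p\ge1$, and $1=U_b(0\oplus p)-U_b(0)\le U_b(p\one)-U_b(0)=(k-b)p$. Therefore
\begin{equation}\label{eq:GM}
G_k(a)-M_k(a)\text{ is nonnegative and nondecreasing in }a .
\end{equation}
Let $\Lambda=\Lambda_k(a)$. Since $x^+\le e^{x-1}$,
\begin{equation}\label{eq:chern}
k-a=\E[(k-\Poi(\Lambda))^+]\le\exp\bigl(k-1-(1-1/e)\Lambda\bigr).
\end{equation}
For $a\ge k-1$, we have $M_k(a)=k-1-\log(k-a)$, so \eqref{eq:chern} says that $\Lambda_k(a)\le\frac e{e-1}M_k(a)$. For $a<k-1$, we have $M_k(a)=a$. The same inequality then follows from the case $a=k-1$, because $\Lambda_k$ is convex and $\Lambda_k(0)=0$. Now use \eqref{eq:GM}.
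\end{proof}

For $k=2$, the configuration in this proof has one large job and two much smaller ones, and the middle job loses the auction. This is the exception to SRPT that SEK makes \cite{SEK}.

\subsection{Proof of Theorem~\ref{thm:srpt}(c)}\label{sec:sharp}

\begin{lemma}\label{lem:largek}
As $k\to\infty$, uniformly over $e^{-k}\le k-a\le1/2$,
\[
G_k(a)\le k+\log\frac1{k-a}+O(k^{4/5}).
\]
\end{lemma}

\begin{proof}
We build a point process in layers, so that the fluctuations of each layer are absorbed by an earlier one. Use the variable $c=k-b$, which increases from $k-a$ to $k$.

\emph{The layers.}
Layer $0$ is the range $c\le1/2$, with intensity $1/c$. Call its last point the \emph{leader}, and let $q$ be the leader's bid. If the layer is empty, use a dummy leader with $q=0$. A point at $c$ is the leader with conditional probability $2c$. So layer $0$ contributes $\E[q]/2$ to the second expectation in \eqref{eq:pp}.

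Layers $1,2,3$ follow in order, with these parameters:
\[
\begin{array}{c|ccc}
j&\text{length }\ell_j&\text{intensity }\gamma_j&\text{tolerance }d_j\\\hline
1&k^{1/4}&k^{1/2}&1/8\\
2&k^{3/5}&k^{1/5}&\ell_1/8\\
3&k-\frac12-\ell_1-\ell_2&1&\ell_2/8
\end{array}
\]
Within layer $j$, track the martingale
\[
(\text{number of points so far})/\gamma_j-(\text{length covered so far}).
\]
If its absolute value reaches $d_j$, we \emph{abort}: the layer ends, and the whole remaining range becomes layer $4$, with intensity $\gamma_4=k^3$. For $1\le j\le4$, let $n_j$ be the number of points in layer $j$, and $Y_j$ the final value of its martingale. Both are $0$ for a layer that is never entered.

Bernstein's maximal inequality says that such a martingale, with intensity $\gamma$ and length at most $\ell$, reaches absolute value $d\le\ell$ with probability at most $2\exp(-\gamma d^2/(4\ell))$. Therefore
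\[
\PP(\text{abort})\le6e^{-k^{1/10}/256},\qquad\PP(|Y_4|>1/4)\le2e^{-k^2/64}.
\]
It follows that
\[
\E[n]\le\log\frac1{k-a}+k^{3/4}+k^{4/5}+k+k^4\,\PP(\text{abort}).
\]
By \eqref{eq:pp}, it remains to show that $\E[\sum_ip_i/\nu(b_i)]\le\E[\Sigma w^n]+o(1)$.

\emph{The weights.}
Give the leader weight $\frac12-Y_1-Y_4$, and the other points of layer $0$ weight $0$. Give each point of layers $1,2,3,4$, respectively, the weight
\[
\frac1{\gamma_1}-\frac{Y_2}{n_1},\qquad\frac1{\gamma_2}-\frac{Y_3}{n_2},\qquad1,\qquad\frac1{\gamma_4}.
\]
The weights add up to $\frac12+\sum_j(n_j/\gamma_j-Y_j)=k$. Let $Z$ be the weighted sum of the bids. In $Z$, each $Y_j$ is multiplied by $q$ or by the average bid of the preceding layer. That factor is known before layer $j$ begins, so the product has mean zero. Hence $\E[Z]=\E[\sum_ip_i/\nu(b_i)]$.

Let $k$ be large. For $j\le3$, we have $|Y_j|\le d_j+1/\gamma_j\le2d_j$. If layer $j+1\in\{2,3\}$ is entered, then $n_j/\gamma_j\ge\ell_j/2\ge|Y_{j+1}|$. So the weights in layers $1$ to $4$ all lie in $[0,1]$. If $|Y_4|\le1/4$, so does the leader's weight, and then $Z\le\Sigma w^n$ by \eqref{eq:top}.

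In every case $Z\le n\Delta(2n+k+1)$. Here $\Delta\le ke^k$, and $n$ is stochastically at most $\Poi(k+k^4)$. By the Cauchy--Schwarz inequality, $\E[Z;\,|Y_4|>1/4]\le k^{O(1)}e^{k-k^2/128}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srpt}(c)]
By \eqref{eq:chern}, $k-a_k\le1/2$. By Stirling's formula,
\[
k-a_k\ge\PP(\Poi(ek)=k-1)=e^{-(e-2)k-O(\log k)} .
\]
So Lemma~\ref{lem:largek} applies for large $k$, and gives $G_k(a_k)\le(e-1)k+O(k^{4/5})$. Combine this with part (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}\label{sec:priorproof}

We first restate the bounds of \cite[Theorems 4.1 and 4.2]{WG} for servers of speed $1$. Let
\[
\lambda_x=\lambda\PP(S\le x),\qquad a_x=\lambda\E[S;\,S\le x],\qquad v(x)=\int_0^xy\,r(y)\,dy .
\]
The MixEx bound on $\lambda\E[T]$ is
\begin{equation}\label{eq:mixex}
\int_0^\infty\max\Bigl(1,\frac1{k-a_x}\Bigr)\frac{v(x)}{x^2}\,dx .
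\end{equation}
The ISQ is a single-server queue whose speed $I$ is the number of arrivals so far in the current busy period, capped at $k$. Feed it the jobs of size at most $x$, and let $W$ be its work. Let $X_x$ be the excess of $\E[W]$ over the mean work at constant speed $k$. By the formulas in \cite{WG}, the ISQ and ISQ-Recycling bounds are at least \eqref{eq:mixex}, and exceed it by at most $\int_0^\infty X_x\,x^{-2}\,dx$.

\begin{proof}
Let $B(x)=\int_0^xv(y)y^{-2}\,dy=A(x)-v(x)/x$. This function increases from $0$ to $a$. By \eqref{eq:xr}, both $B(x)$ and $a_x=A(x)-xr(x)$ lie in $[A(x)-k\kappa,A(x)]$. Substituting $b=B(x)$ shows that \eqref{eq:mixex} equals $M_k(a)\pm C\kappa$.

The zero-drift identity for $W^2$ gives
\[
X_x=\frac{\E[(k-I)W]}{k-a_x}\le\Delta\,\E[W;\,I<k].
\]
When $I<k$, the work is at most the total size of the last $k-1$ arrivals. So $X_x\le C/\lambda_x$. Also, in one busy period, the integral of $W$ over the times with $I<k$ is at most the square of the total size of the first $k-1$ arrivals. Busy periods start at rate at most $\lambda_x$, so $X_x\le Cv(x)$. For any $y$, these two bounds give
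\[
\int_0^\infty\frac{X_x}{x^2}\,dx\le C\Bigl(A(y)+\frac1{y\lambda_y}\Bigr).
\]
Fix $0<\eta<\min(1,a)$. Choose $y_0$ with $A(y_0)=\eta$, and let $y=y_0/\eta^2$. Then $A(y)\le\eta+2k\kappa\log(1/\eta)$, and $y\lambda_y\ge a_{y_0}/\eta^2\ge(\eta-k\kappa)/\eta^2$. Letting $\kappa\to0$ and then $\eta\to0$ shows that the integral tends to $0$. This proves the convergence.

Under any schedule, a job stays for a time at least equal to its size. So $N$ is stochastically at least $\Poi(a)$. Under Auction, $\E[\min(N,k)]=a$, and hence $\E[N]\ge a+\E[(\Poi(a)-k)^+]$. Letting $\kappa\to0$ in Theorem~\ref{thm:main}(b) gives $G_k(a)>a$. Since $M_k(a)=a$ for $a\le k-1$, \eqref{eq:GM} gives $G_k(a)>M_k(a)$ for all $a>0$.
\end{proof}

\section{Discussion on Generalization}\label{sec:discussion}

\subsection{Job sizes with few scales}

Theorem~\ref{thm:main} is informative only when $\kappa$ is small. It does not determine the optimum for exponential sizes, where $\kappa=1/e$. Large variance alone is not enough either: a two-point distribution has $\kappa\ge1/2$.

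We do not know whether $\lambda\E[T]\ge G_k(a)$ holds for every size distribution with no error term. For $k=1$ it does \cite{WHO}. If it holds for all $k$, then by Theorem~\ref{thm:main}(b) it is the best distribution-free lower bound.

\subsection{Computational considerations}

We have not optimized the constant $C$, and $\kappa$ decays only logarithmically in the range of the sizes. Our results are therefore limit theorems, and we make no numerical claim for a particular workload.

We know no closed form for $G_k$ when $k\ge2$. By the translation rule in $\cC_b$, the unknown in the bid equation is a function of the load and of $k-1$ gaps between prices. For loads up to $a$, only gaps in $[0,\Delta]$ are needed. One solution serves every size distribution.

\section{Conclusion}

We have determined the optimal mean response time of the M/G/k queue in the multiscale limit, for every number of servers and every load. One differential equation supplies both a lower bound for offline schedules and a size-blind online policy that attains it. In this limit, SRPT-$k$ is suboptimal for all $k\ge2$, by a factor whose supremum is $e/(e-1)$. Natural next steps are to remove the error term from the lower bound, to find the true rate of convergence, and to allow non-Poisson arrivals.

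\appendix

\section{Existence of Steady States}\label{app:stable}

\begin{lemma}\label{lem:stable}
Auction and SRPT-$k$ each define a stationary schedule. From the empty state, $t^{-1}\E\int_0^tN\,ds$ converges to the stationary mean $\E[N]\in[0,\infty]$.
\end{lemma}

\begin{proof}
Both policies serve $\min(N,k)$ jobs, and both regenerate whenever the system empties. By the theory of regenerative processes, it suffices to show that a cycle has finite mean length.

Choose $z$ with $k\lambda\E[(S-z)^+]\le(k-a)/2$. Let $R_{\max}$ be the largest remaining size, or $0$ in an empty system. Let $Y$ be the total work plus $k(R_{\max}-z)^+$. Arrivals raise $Y$ at mean rate at most $k-(k-a)/2$. Outside the set
\[
F=\{N<k,\ R_{\max}\le z\},
\]
service lowers $Y$ at rate at least $k$. Since $\E[Y(t)]\ge0$, the expected fraction of $[0,t]$ spent in $F$ is at least $(k-a)/(2k)$.

From any state in $F$, the system is empty a time $z$ later with probability at least $e^{-\lambda z}$. So it is empty for a positive long-run fraction of time. Each cycle contains one empty period, of mean $1/\lambda$. By the renewal-reward theorem, the mean cycle length is finite.
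\end{proof}

\end{document}
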